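# Asymptotic Normality and Berry–Esseen Bounds for Kendall-Type Statistics of Independent Non-Identically Distributed Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit theory is given for the Kendall-type statistics of van Zuijlen (1982), which are sums of scores of the multivariate empirical df at the observations. The observations are independent, their df's and their dimension may vary with the sample size $N$, and the scores may be unbounded. For scores whose first two differences have regular majorants, a bound of Lindeberg type on the distance to normality is proved with no condition on the df's. For continuous df's, a twice differentiable score function and a variance of order at least $N$, the behaviour is governed by one exponent $\theta$, which combines the growth of the score function with that of the Kendall function. The statistic is asymptotically normal if $\theta<1/2$, and the Berry–Esseen rate $N^{-1/2}$ holds if $\theta<1/3$. Neither threshold can be raised. The main tool is a normal approximation theorem for general functions of independent variables.

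*Key words and phrases.* Multivariate empirical distribution function, non-i.i.d. case, Kendall-type statistics, Chernoff–Savage theorem, Berry–Esseen bound.

## 1. Introduction

For $N\ge2$ let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^d$ with distribution functions (df's) $F_1,\dots,F_N$. Both $d$ and the df's may depend on $N$. Vectors are ordered componentwise, and a df and its measure are denoted by the same symbol. Let $\mathbb F_N$ be the empirical df, $\bar F_N=N^{-1}\sum F_i$ and $R_i=N\mathbb F_N(X_i)$. We study

$$T_N=\sum_{i=1}^N c_i(X_i)\,a(R_i),\qquad \sigma_N^2=\operatorname{Var}T_N, \tag{1.1}$$

where $a(1),\dots,a(N)$ are scores and the $c_i$ are measurable weights with $|c_i|\le1$. The Kendall function of $\bar F_N$ is

$$K_N(t)=\bar F_N\{x:\bar F_N(x)\le t\}. \tag{1.2}$$

If $c_i\equiv1$ and $a(r)=J(r/(N+1))$, then $N^{-1}T_N=\int J(N\mathbb F_N/(N+1))\,d\mathbb F_N$. Van Zuijlen (1982) named these statistics after Kendall, whose rank correlation corresponds to $J(t)=t$. His bounds for $\mathbb F_N$ were meant as tools for an analogue of the theorem of Chernoff and Savage (1958), with unbounded $J$, non-identical df's and a strong bound on the remainder. He estimated one remainder term, assuming $d=2$, positive regression dependence and $|J(t)|\le C(t(1-t))^{-\alpha}$ with $\alpha<1/4$.

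To our knowledge this program has not been completed. For i.i.d. vectors, Barbe, Genest, Ghoudi and Rémillard (1996) proved weak convergence of the empirical process of the $R_i/N$, which covers scores of bounded variation. They assume a continuous Kendall density of restricted growth, and continuity in $t$ of the conditional law of $X$ given $F(X)=t$. Van der Vaart and Wellner (2007) treat classes of Lipschitz scores, again in the i.i.d. case. For heterogeneous data, Han and Qian (2018) treat U-statistics such as Kendall's tau.

Our results are as follows. None of the constants depends on $d$.

(a) For arbitrary df's, and scores satisfying (3.1)–(3.2), the Wasserstein distance of the standardized $T_N$ from the normal law obeys the same kind of bound as a sum of independent variables. An explicit function $\Lambda(X_i)$ takes the place of the $i$th summand (Theorem 3.1). For i.i.d. vectors and regular concave scores this leads to a necessary and sufficient condition for fluctuations of order $N^{1/2}$ (Theorem 3.2).

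(b) Let the df's be continuous, let $a(r)=J(r/(N+1))$ with $J$ twice continuously differentiable, and suppose that for some $M\ge1$, $\gamma\in[0,1]$ and $\theta>0$, and all $0<t<1$,

$$K_N(t)\le Mt^\gamma,\qquad |J(\tfrac12)|\le M,\qquad |J^{(i)}(t)|\le M\,t^{1-\gamma-\theta-i}(1-t)^{-\theta-i}\quad(i=1,2). \tag{1.3}$$

For $\gamma=1$ this is the Chernoff–Savage growth condition. For $\gamma=0$ it places no restriction on the dependence structure. If $\theta<1/2$, then $T_N$ differs from an explicit sum of independent variables by $O(N^\theta)$ in every $L^p$, $p<\infty$ (Theorem 4.1). If in addition $\liminf\sigma_N^2/N>0$, it is asymptotically normal, and for $\theta<1/3$ the Kolmogorov distance is $O(N^{-1/2})$ (Theorem 4.2).

(c) For every $\gamma$, and already in the plane, normality can fail at $\theta=1/2$ and the rate $N^{-1/2}$ can fail for each $\theta>1/3$ (Theorem 4.3).

For $d=1$ we may take $\gamma=1$, and (1.1) includes the simple linear rank statistics of Hájek (1968) with bounded regression constants. Bolthausen (1984) obtained the rate $N^{-1/2}$ for these under the null hypothesis. Result (b) gives it under arbitrary alternatives with variance of order $N$.

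A remainder of size $N^\theta$ is too large to give the rate $N^{-1/2}$ by comparison with the linear part, as in van Zwet (1984) or Chen and Shao (2007). We use instead the following feature of (1.1). The second difference of the score at rank $r$ is smaller than the first by a factor $r$, and only about $r$ observations lie below a point of that rank. Hence the interactions of one observation with all the others add up to no more than the bound for its direct effect. Section 2 shows that such a property suffices for normal approximation. Section 3 verifies it for (1.1), and Section 4 deals with (1.3).

For a random variable $W$ with finite positive variance, $\delta_1(W)$ and $\delta_\infty(W)$ denote the $L^1$ (Wasserstein) and supremum (Kolmogorov) distances between the df of $(W-EW)/(\operatorname{Var}W)^{1/2}$ and the standard normal df $\Phi$. We put $\omega(s)=\min(s^2,s^3)$.

## 2. A normal approximation theorem

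Let $X=(X_1,\dots,X_N)$ have independent coordinates in arbitrary measurable spaces, and let $X'$, $X''$ be independent copies of $X$. Write $x[A,y]$ for the vector $x$ with its coordinates in $A$ replaced by those of $y$. For a measurable function $w$ define

$$L_j(x,y,z)=|w(x)-w(x[j,y])|+\sum_{k\ne j}\big|w(x)-w(x[j,y])-w(x[k,z])+w(x[j,y][k,z])\big|. \tag{2.1}$$

Put $L_j=L_j(X,X',X'')$, and let $L_{(1)}\ge\dots\ge L_{(N)}$ be the ordered values.

**Theorem 2.1.** *Let $W=w(X)$ have variance $\sigma^2\in(0,\infty)$. Then*

$$\delta_1(W)\le70\sum_jE\,\omega(L_j/\sigma). \tag{2.2}$$

*If $\lambda_1,\dots,\lambda_N$ are positive constants and $\Omega_0$ is the event that $L_{(k)}>\lambda_k$ for some $k$, then*

$$\delta_\infty(W)\le1400\,\sigma^{-3}\sum_k\lambda_k^3+140\,\sigma^{-2}E\Big(\sum_jL_j^2;\ \Omega_0\Big). \tag{2.3}$$

The proof uses Stein's method and the covariance identity of Chatterjee (2008). In that paper, in Lachièze-Rey and Peccati (2017), and in the second order Poincaré inequalities of Last, Peccati and Schulte (2016), the counterpart of $\Gamma$ below is controlled through its variance, which involves fourth moments. We apply the identity a second time. Repeated integration by parts has been used to obtain optimal rates on Gaussian space by Nourdin and Peccati (2015). The smoothing argument at the end follows Bolthausen (1984).

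**Proof.** Assume $EW=0$ and $\sigma=1$. Choose $p$ uniformly on $[0,1]$ and, given $p$, let $A$ contain each index independently with probability $p$. Let $B$ be an independent copy of $A$. Both sets are independent of $X,X',X''$. Chatterjee's identity states that

$$\operatorname{Cov}(u(X),v(X))=\tfrac12\sum_jE\{u(X)-u(X[j,X'])\}\{v(X[A\setminus j,X'])-v(X[A\cup j,X'])\}. \tag{2.4}$$

It holds if $u,v$ are square integrable, or if $u$ is bounded and $v$ integrable. To prove it, differentiate $E\{u(X)v(X[A,X'])\mid p\}$ in $p$ and symmetrize the $j$th term by exchanging $X_j$ and $X_j'$.

Define

$$\xi_j(x)=w(x)-w(x[j,X']),\qquad \eta_j(x)=w(x[A\setminus j,X'])-w(x[A\cup j,X']),\qquad \Gamma=\tfrac12\sum_j\xi_j\eta_j .$$

By (2.4), $E\Gamma(X)=1$. Let $f$ have a bounded continuous derivative, and put $\rho(s)=\sup_{|u|\le s}|f'(W+u)-f'(W)|$. Applying (2.4) to $f(W)$ and $W$ gives

$$|E\{Wf(W)-f'(W)\}|\le|\operatorname{Cov}(f'(W),\Gamma(X))|+\tfrac12\sum_jE|\xi_j(X)\eta_j(X)|\,\rho(|\xi_j(X)|). \tag{2.5}$$

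Put $Y=X[B,X'']$, $Y''=X''[B,X]$, $Z=Y[A,X']$ and $Z'=X'[A,Y]$. Consider the seven triples

$$(X,X',X''),\quad (X,X'',X'),\quad (X[A,X'],X'[A,X],X''),$$
$$(Y,X',Y''),\quad (Y,Y'',X'),\quad (Z,Z',Y''),\quad (Z,Y'',Z').$$

Each arises by permuting the three copies coordinate by coordinate, and so has the law of $(X,X',X'')$. Let $L_j^1,\dots,L_j^7$ be the corresponding values of (2.1), and let $\bar L_j$ be their maximum. The last term of (2.5) is at most $\frac12\sum_jE\bar L_j^2\rho(\bar L_j)$.

Since $W$ is independent of $(X',A)$, we may compute the covariance in (2.5) conditionally on $(X',A)$. Using (2.4) with $X''$ and $B$, we get

$$|\operatorname{Cov}(f'(W),\Gamma(X))|\le\tfrac12\sum_kE\,\rho(\bar L_k)\,|\Gamma(Y)-\Gamma(Y[k,Y''])|. \tag{2.6}$$

Let $P_{jk}=|\xi_j(Y)-\xi_j(Y[k,Y''])|$, and define $Q_{jk}$ in the same way from $\eta_j$. For $j\ne k$, $P_{jk}$ is the second difference in (2.1) at $(Y,X',Y'')$. Also for $j\ne k$, $Q_{jk}$ vanishes if $k\in A$ and is the second difference at $(Z,Z',Y'')$ otherwise. On the diagonal, $P_{kk}\le\bar L_k$ and $Q_{kk}\le2\bar L_k$. Interchanging the last two members of a triple transposes its matrix of second differences. Hence the $j$th row and the $j$th column of $D=P+2Q$ each sum to at most $8\bar L_j$.

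Since $|\eta_j(Y)|\le\bar L_j$ and $|\xi_j(Y[k,Y''])|\le2\bar L_j$, we have

$$|\Gamma(Y)-\Gamma(Y[k,Y''])|\le\tfrac12\sum_j\bar L_jD_{jk}.$$

Because $\rho$ is nondecreasing, $\bar L_j\rho(\bar L_k)\le\bar L_j\rho(\bar L_j)+\bar L_k\rho(\bar L_k)$. Thus (2.6) is at most $4\sum_jE\bar L_j^2\rho(\bar L_j)$, and

$$|E\{Wf(W)-f'(W)\}|\le5\sum_{n=1}^7\sum_jE\,(L_j^n)^2\rho(L_j^n). \tag{2.7}$$

We now use standard bounds for Stein's equation (Chen, Goldstein and Shao (2011), Lemmas 2.3 and 2.4). For a test function with Lipschitz constant 1, the solution satisfies $|f'|\le1$ and $|f''|\le2$. Then $\rho(s)\le2\min(1,s)$, and (2.2) follows.

The bounded solution $f_z$ of $f_z'(t)-tf_z(t)=1\{t\le z\}-\Phi(z)$ satisfies $|f_z|\le1$, and $tf_z(t)$ is increasing with total increase at most 1. So $f_z'$ has total variation at most 2. For $h>0$ take $f(t)=h^{-1}\int_0^hf_z(t-u)\,du$, and write $\delta=\delta_\infty(W)$. An interval of length $h$ contains $W$ with probability at most $h+2\delta$. Therefore $E|f''(W+u)|\le2(1+2\delta/h)$ for all $u$, so that

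$$E\rho(s)\le4s(1+2\delta/h),\qquad\rho\le2 .$$

Put $\lambda=\sum\lambda_k^3$ and $\beta=E(\sum L_j^2;\Omega_0)$. Outside the copy of $\Omega_0$ belonging to the $n$th triple, $\sum_j(L_j^n)^2\rho(L_j^n)\le\sum_k\lambda_k^2\rho(\lambda_k)$. Hence (2.7) is at most $\varepsilon=140\lambda(1+2\delta/h)+70\beta$. By the equation for $f_z$,

$$\Big|h^{-1}\int_0^hP(W\le z+u)\,du-\Phi(z)\Big|\le\varepsilon+h/2\quad\text{for all }z,$$

whence $\delta\le\varepsilon+h$. The choice $h=560\lambda$ gives $\delta\le\delta/2+700\lambda+70\beta$, which is (2.3). □

## 3. Kendall-type statistics for arbitrary underlying df's

**Part A: A bound of Lindeberg type.** To allow later for scores that are large at the upper end, we replace $\le$ by an arbitrary measurable relation $\prec$. In (1.1) we then take $R_i=1+\#\{j\ne i:X_j\prec X_i\}$, and we put

$$v(x)=\bar F_N\{y:y\prec x\},\qquad m(x)=1+Nv(x).$$

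For the relation $\le$, the $R_i$ are unchanged and $v=\bar F_N$.

Let $\Delta a(r)=a(r+1)-a(r)$. Suppose that $g$ and $G$ are positive functions on $[1,N+1]$ with

$$|a(r)|\le G(r),\qquad|\Delta a(r)|\le g(r),\qquad|\Delta^2a(r)|\le g(r)/r \tag{3.1}$$

whenever the left sides are defined. Suppose also that for some $\kappa\ge0$ and all $s,t$,

$$sg(s)\le G(s),\qquad\max\Big\{\frac{g(s)}{g(t)},\frac{G(s)}{G(t)}\Big\}\le\max\Big(\frac st,\frac ts\Big)^\kappa. \tag{3.2}$$

Define

$$\Lambda(y)=G(m(y))+N\int1\{y\prec x\}\,g(m(x))\,d\bar F_N(x). \tag{3.3}$$

The first term measures the score of an observation at $y$, and the second its effect on the other scores.

**Theorem 3.1.** *Assume (3.1) and (3.2). There is a constant $C$, depending only on $\kappa$, such that for arbitrary $d$ and $F_1,\dots,F_N$ we have $\sigma_N^2\le CN\int\Lambda^2d\bar F_N$ and, if $\sigma_N>0$,*

$$\delta_1(T_N)\le CN\int\omega(\Lambda/\sigma_N)\,d\bar F_N. \tag{3.4}$$

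We need two lemmas. Let $\mathcal S$ be the family of the $3N$ points $X_i,X_i',X_i''$, and let $\mathcal S_j$ consist of those with $i\ne j$. Put

$$r(x)=1+\#\{i:X_i\prec x\},\qquad\hat r(x)=1+\#\{y\in\mathcal S:y\prec x\},\qquad\zeta=\frac mr+\frac{\hat r}m+\frac{|r-m|}{m^{1/2}}.$$

As in van Zuijlen (1982), these counts have to be controlled only at the sample points, and this is done by conditioning on the point concerned. That is why the dimension plays no role.

**Lemma 3.1.** *For $p\in\mathbb N$, $q\ge0$ and measurable $u\ge0$,*

$$E\Big(\sum_{x\in\mathcal S}u(x)\zeta(x)^q\Big)^p\le C_{p,q}\Big\{\Big(N\int u\,d\bar F_N\Big)^p+N\int u^pd\bar F_N\Big\}. \tag{3.5}$$

*The same bound holds conditionally on $X_j,X_j',X_j''$ for the sum over $\mathcal S_j$.*

**Proof.** For nonrandom $x$, $r-1$ and $\hat r-1$ are sums of independent indicators with means $m-1$ and $3(m-1)$. Also $m/r\le2+m1\{r<m/2\}$. By Bernstein's inequality, each moment of $\zeta(x)$ is therefore bounded by a constant depending only on its order. We have $\zeta\ge2$, and changing one point of $\mathcal S$ changes $\zeta(x)$ by at most a factor 3. The moments thus remain bounded conditionally on any $p+3$ of the points, even if $x$ is one of them.

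Expand the $p$th power. In each term, condition on the points that occur in it and use Hölder's inequality for the factors $\zeta^q$. The result is bounded by a constant times the sum of the products $\prod_l(N\int u^{p_l}d\bar F_N)$ over all partitions $p=p_1+\dots+p_s$. Each norm of $u$ in $L^{p_l}(N\bar F_N)$ is at most the larger of its norms in $L^1(N\bar F_N)$ and $L^p(N\bar F_N)$. This gives (3.5). □

**Lemma 3.2.** *Under (3.1) and (3.2), the quantities (2.1) for $T_N$ satisfy*

$$L_j\le C\sum_{y\in\{X_j,X_j'\}}\Big\{G(r(y))+\hat r(y)g(r(y))+\sum_{x\in\mathcal S_j}1\{y\prec x\}\frac{\hat r(x)}{r(x)}g(r(x))\Big\}. \tag{3.6}$$

**Proof.** In each sample occurring in (2.1), the rank of a point $x$ differs from $r(x)$ by at most 3. By (3.2) we may evaluate all majorants at $r(x)$, at the cost of a constant.

Replacing $X_j$ by $X_j'$ changes the $j$th term of (1.1) by at most $C\sum_yG(r(y))$. It changes the $i$th term, $i\ne j$, by at most $C\sum_y1\{y\prec X_i\}g(r(X_i))$.

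For the second difference in $j$ and $k$ there are three cases.

1. A term with $i\ne j,k$ contributes only if both replacements change the rank of $X_i$, and then contributes at most $Cg(r(X_i))/r(X_i)$. This requires $X_j\prec X_i$ or $X_j'\prec X_i$, and it happens for at most $\hat r(X_i)$ values of $k$.
2. The $j$th term contributes at most $C\sum_y g(r(y))(1\{X_k\prec y\}+1\{X_k''\prec y\})$.
3. The $k$th term contributes at most $C\sum_y\sum_{x\in\{X_k,X_k''\}}1\{y\prec x\}g(r(x))$.

Summation over $k$ gives (3.6). □

**Proof of Theorem 3.1.** By scaling assume $\sigma_N=1$. Condition on $X_j,X_j',X_j''$, fix $y\in\{X_j,X_j'\}$, and put $u(x)=1\{y\prec x\}g(m(x))$. By (3.2), the expression in braces in (3.6) is at most

$$2\zeta(y)^{\kappa+1}G(m(y))+U,\qquad U=\sum_{x\in\mathcal S_j}u(x)\zeta(x)^{\kappa+2}.$$

We have $\omega(s+t)\le8\omega(s)+8\omega(t)$ and $\omega(bs)\le b^3\omega(s)$ for $b\ge1$. The first summand therefore contributes at most $C\omega(G(m(y)))$ to the conditional mean of $\omega(L_j)$. We claim that, conditionally,

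$$E\,\omega(U)\le C\Big\{\omega(b)+N\int\omega(u)\,d\bar F_N\Big\},\qquad b=N\int u\,d\bar F_N. \tag{3.7}$$

By splitting $u$, we may suppose that either $u\le1$ or all nonzero values of $u$ exceed 1. In the first case use Lemma 3.1 with $p=3$ if $b\le1$. If $b>1$, use $p=2$ and $N\int u^2d\bar F_N\le b\le b^2$. In the second case use $p=2$, noting that $b^2\le b\le N\int u^2d\bar F_N$ if $b\le1$. This proves (3.7).

Taking expectations and summing over $j$ amounts to integrating $y$ against $N\bar F_N$. The last term of (3.7) then becomes

$$N\int Nv\,\omega(g(m))\,d\bar F_N\le N\int\omega(mg(m))\,d\bar F_N\le N\int\omega(G(m))\,d\bar F_N .$$

Hence $\sum_jE\omega(L_j)\le CN\int\omega(\Lambda)\,d\bar F_N$, and (3.4) follows from (2.2). The same calculation with $p=2$ throughout gives $\sum_jEL_j^2\le CN\int\Lambda^2d\bar F_N$. This bounds the variance, by (2.4) and the Cauchy–Schwarz inequality. □

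**Part B: A necessary and sufficient condition in the i.i.d. case.** The next theorem shows that neither term of (3.3) can be dispensed with. It applies, for instance, to $J(t)=\log t$ and $J(t)=-t^{-\alpha}$, $\alpha>0$. The relation is $\le$.

**Theorem 3.2.** *Let the $X_i$ have a common df $F$, not depending on $N$, with $F(X_1)>0$ a.s. Let $a(r)=J(r/(N+1))$, where $J\in C^2(0,1]$, $J'>0$ and $0\le-tJ''(t)\le\kappa J'(t)$. Put $H(y)=\int_{x\ge y}J'(F(x))\,dF(x)$. Then $\sigma_N^2=O(N)$ for every array of constant weights $c_i\in[-1,1]$ if and only if*

$$\int\{J(F)^2+H^2\}\,dF<\infty. \tag{3.8}$$

*In that case $N^{-1/2}(T_N-ET_N)$ converges in law to $\mathcal N(0,s^2)$ whenever $\sigma_N^2/N\to s^2$.*

**Proof.** Write $t=r/(N+1)$. For $t\le1/2$ we have $tJ'(t)\le2^\kappa\{J(2t)-J(t)\}$. It follows that (3.1) and (3.2) hold, with suitable constants and an exponent independent of $N$, for

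$$g(r)=CJ'(t)/(N+1),\qquad G(r)=C'\{1+J(1)-J(t)\}.$$

Since $m/(N+1)\ge F$, we get $\Lambda\le C(1+|J(F)|+H)$. Under (3.8), Theorem 3.1 gives $\sigma_N^2=O(N)$. If $s>0$, the right side of (3.4) tends to zero by dominated convergence. The case $s=0$ is trivial.

Conversely, let $B_n(t)$ denote a binomial $(n,t)$ variable, and put

$$A_N(y)=Ea(1+B_{N-1}(F(y))),\qquad H_N(y)=(N-1)\int_{x\ge y}E\Delta a(1+B_{N-2}(F(x)))\,dF(x).$$

Up to an additive constant,

$$E(T_N\mid X_j)=c_jA_N(X_j)+(N-1)^{-1}\Big(\sum_{i\ne j}c_i\Big)H_N(X_j).$$

Moreover $\sigma_N^2\ge\sum_j\operatorname{Var}E(T_N\mid X_j)$. For even $N$, take first $c_i=1$ and then $c_i=(-1)^i$. We find that $A_N+H_N$ and $A_N-H_N/(N-1)$ have bounded variances under $F$. Hence so do $A_N$ and $H_N$.

If $F(y)>0$, then $A_N(y)\to J(F(y))$ and $H_N(y)\to H(y)<\infty$. Indeed, $F(x)\ge F(y)$ in the integral, $J'$ grows at most polynomially at 0, and the binomial tails are exponentially small. Fatou's lemma, applied to $E\{A_N(X_1)-A_N(X_2)\}^2$ and to its analogue for $H_N$, yields (3.8). □

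## 4. A Chernoff–Savage theorem and its rate of convergence

In this section the df's are continuous, $a(r)=J(r/(N+1))$ with $J\in C^2(0,1)$, and (1.3) holds. Constants $C$ depend only on $M,\gamma,\theta$, and on $p$ where it occurs.

**Part A: The linear approximation.** Let $\nu_N$ be the signed measure $N^{-1}\sum c_i\,dF_i$, which equals $\bar F_N$ in the unweighted case. Put

$$\mu_N=N\int J(\bar F_N)\,d\nu_N,$$
$$\ell_j(y)=c_j(y)J(\bar F_N(y))+\int\{1\{y\le x\}-\bar F_N(x)\}J'(\bar F_N(x))\,d\nu_N(x). \tag{4.1}$$

The last integral extends over $0<\bar F_N<1$. The set where $\bar F_N=0$ can carry mass only if $\gamma=0$, and then $J(0)$ is defined by continuity. Let $\ell_j^*$ be obtained from $\ell_j$ by evaluating $J$ and $J'$ at $(1+N\bar F_N)/(N+2)$ instead of $\bar F_N$.

**Theorem 4.1.** *If (1.3) holds with $0<\theta<1/2$, then for every finite $p\ge1$*

$$\Big\|T_N-\mu_N-\sum_j\{\ell_j^*(X_j)-E\ell_j^*(X_j)\}\Big\|_p\le CN^\theta. \tag{4.2}$$

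*For $p=2$ this remains true with $\ell_j$ in place of $\ell_j^*$.*

In particular, for any $\varepsilon,\delta>0$, the remainder in (4.2) exceeds $N^{\theta+\varepsilon}$ with probability $O(N^{-1-\delta})$. This is the kind of control that van Zuijlen sought.

**Proof.** We first separate the two ends. Let $\chi$ be smooth, equal to 1 on $(0,1/3]$ and to 0 on $[2/3,1)$. Then $T_N$ is the sum of two statistics of the kind treated in Section 3. The first has the relation $\le$ and the score function $\chi J$. The second has the relation "not $\le$", ranks $N+1-R_i$, $v=1-\bar F_N$ and the score function $t\mapsto((1-\chi)J)(1-t)$. For the second, $\bar F_N\{v\le t\}\le t$, because $\bar F_N$ is bounded by its first marginal df, which is continuous. The quantities $\mu_N,\ell_j,\ell_j^*$ split in the same way.

It therefore suffices to treat one relation, under the assumptions

$$\bar F_N\{v\le t\}\le Ct^\gamma,\qquad|J(t)|\le Ct^{-\gamma\theta},\qquad|J^{(i)}(t)|\le Ct^{1-\gamma-\theta-i}\quad(i=1,2), \tag{4.3}$$

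where $\gamma=1$ for the second statistic. The bound on $J$ comes from integrating the bound on $J'$, since $\gamma+\theta-1\le\gamma\theta$ and $\theta<1$. Now (3.1) and (3.2) hold with $\kappa=2$ and

$$g(s)=CN^{-1}(N/s)^{\gamma+\theta},\qquad G(s)=C'(N/s)^{\gamma\theta}. \tag{4.4}$$

Put $v^*=m/(N+2)$. Summation over dyadic ranges of $v^*$ gives $\int(v^*)^{-b}d\bar F_N\le C_bN^{b-\gamma}$ for $b>\gamma$. Hence

$$N\int g(m)\,d\bar F_N+\sup g+\sup G\le CN^\theta. \tag{4.5}$$

Let $v_j(x)=P(X_j\prec x)$ and $e_i(x)=\sum_{j\ne i}\{1\{X_j\prec x\}-v_j(x)\}$. Then $|e_i|\le Cm^{1/2}\zeta$ and

$$R_i/(N+1)-v^*(X_i)=e_i(X_i)/N+O(1/N).$$

Put $u_i=c_iJ'(v^*)/N$, so that $|u_i|\le Cg(m)$. Between $R_i/(N+1)$ and $v^*(X_i)$ we have $|J''|\le C\zeta^3(v^*)^{-1-\gamma-\theta}$, the right side being evaluated at $X_i$. Taylor's formula gives

$$\Big|T_N-\sum_ic_i(X_i)J(v^*(X_i))-\sum_iu_i(X_i)e_i(X_i)\Big|\le C\sum_ig(m(X_i))\zeta(X_i)^5.$$

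By Lemma 3.1 and (4.5), the right side has $L^p$ norm at most $CN^\theta$.

Next write $\sum_iu_i(X_i)e_i(X_i)=\sum_i\int u_ie_i\,dF_i+U$. Inserting the missing terms $j=i$ in the $e_i$ changes $\sum_i\int u_ie_i\,dF_i$ by at most $\sum_i\int|u_i|\,dF_i\le CN^\theta$. It turns this sum into the centered sum of the integral terms of the $\ell_j^*(X_j)$.

The variable $U$ has the form $\sum_{i\ne j}k_{ij}(X_i,X_j)$. The decoupling inequality of de la Peña (1992) bounds the $L^p$ norm of any such sum by 8 times that of $\sum_{i\ne j}k_{ij}(X_i',X_j)$. Given $X$, the latter is the centered sum of the independent variables $u_i(X_i')e_i(X_i')$. For even $p$, symmetrization, Khintchine's inequality and Lemma 3.1 give

$$\|U\|_p^2\le C\Big\|\sum_i\big(m\,g(m)^2\zeta^2\big)(X_i')\Big\|_{p/2}\le CN^{2\theta},$$

where we used $mg(m)\le\sup G$ and (4.5). This proves (4.2) with $N\int J(v^*)\,d\nu_N$ in place of $\mu_N$.

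It remains to replace $v^*$ by $v$. Treating $v\ge1/N$ and $v<1/N$ separately, we find

$$|J(v^*)-J(v)|\le CN^{-1}(v^*)^{-\gamma-\theta}+C\int_0^{2/N}1\{v\le s\}\,s^{-\gamma-\theta}ds .$$

For $q=1,2$ the right side has norm at most $CN^{\theta-1/q}$ in $L^q(\bar F_N)$. The case $q=1$ completes (4.2). The case $q=2$ handles the first term of $\ell_j^*-\ell_j$. By Minkowski's inequality, the integral term of $\ell_j^*-\ell_j$ has $L^2(\bar F_N)$ norm at most

$$\int_{v>0}v^{1/2}|J'(v^*)-J'(v)|\,d\bar F_N\le C\sum_{s=1,\frac12,\frac14,\dots}s^{1/2-\theta}\min\{1,(Ns)^{-1}\}\le CN^{\theta-1/2}.$$

Thus $\sum_jE(\ell_j^*-\ell_j)^2(X_j)\le CN^{2\theta}$, which gives the last assertion. □

**Part B: The Berry–Esseen bound.**

**Theorem 4.2.** *If (1.3) holds with $0<\theta<1/2$, and $\sigma_N>0$, then*

$$\delta_\infty(T_N)\le C\sigma_N^{-3}\{N+N^{3\theta}(\log N)^9\}. \tag{4.6}$$

*In particular $\delta_\infty(T_N)\le CN\sigma_N^{-3}$ if $\theta<1/3$.*

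**Proof.** We shall bound $\sum_{j\in I}L_j$ for all sets $I$ of $k$ indices. Since (2.1) is subadditive in $w$, we may again assume (4.3) and (4.4).

Call $x\in\mathcal S$ *high* if $m(x)\ge C_0\log N$, and *low* otherwise. For large enough $C_0$ and $C$, the following hold simultaneously with probability at least $1-N^{-10}$:

(i) $\hat r(x)\le C\{m(x)+\log N\}$ for every $x\in\mathcal S$;

(ii) $r(x)\ge m(x)/4$ for every high $x$;

(iii) $\#\{x\in\mathcal S:m(x)\le s\}\le CN(s/N)^\gamma$ for every $s\ge\log N$.

For (i) and (ii), condition on $x$ and apply Chernoff's bound. For (iii) it suffices to consider $s=2^l\log N\le N$. The count is then a sum of independent indicators with mean $O(N(s/N)^\gamma)$, and $N(s/N)^\gamma\ge\log N$, so Chernoff's bound applies again.

Assume (i)–(iii). There are at most $Cn_0$ low points, where $n_0=N^{1-\gamma}(\log N)^\gamma$. Summed over $j\in I$, the last term of (3.6) gives at most

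$$C\sum_{x\in\mathcal S}\frac{\hat r(x)}{r(x)}\,g(r(x))\min\{k,\hat r(x)\}.$$

The low points contribute at most $Cn_0g(1)(\log N)^2\le CN^\theta(\log N)^3$. The high points with $s/2<m\le s$ contribute at most $C(N/s)^\theta\min(k,s)$, and the sum of this over dyadic $s$ is at most $CN^\theta k^{1-\theta}$.

Consider now the terms $G(r(y))+\hat r(y)g(r(y))$ of (3.6). For a low point they are at most

$$CN^{\gamma\theta}+CN^{\gamma+\theta-1}\log N\le CN^{\gamma\theta}(\log N)^\gamma .$$

For a high point they are at most $CG(m(y))$. By (iii), the high point with the $l$th smallest value of $m$ has $l\le CN(m/N)^\gamma$, and hence $G(m)\le C(N/l)^\theta$. Any $2k$ high points therefore contribute at most $CN^\theta k^{1-\theta}$.

Dividing by $k$, we obtain $L_{(k)}\le\lambda_k$ for all $k$, where

$$\lambda_k=C\big\{(N/k)^\theta+k^{-1}N^\theta(\log N)^3+N^{\gamma\theta}(\log N)^\gamma\min(1,n_0/k)\big\}.$$

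For $T_N$ itself, $\lambda_k$ is the sum of two such expressions. The cubes of the last term sum to at most

$$CN\{N^{3\theta-1}(\log N)^4\}^\gamma\le C\{N+N^{3\theta}(\log N)^4\}.$$

Consequently $\sum\lambda_k^3\le C\{N+N^{3\theta}(\log N)^9\}$.

Finally, $L_j\le CN^3$ always, by (3.6), and $\sigma_N\le CN^2$. The second term of (2.3) is thus at most $C\sigma_N^{-2}N^{-3}\le C\sigma_N^{-3}$. Now (4.6) follows from (2.3). □

**Corollary 4.1.** *Let (1.3) hold for all $N$ with fixed $M$, $\gamma$ and $\theta\in(0,1/2)$. Put $\tau_N^2=\sum_j\operatorname{Var}\ell_j(X_j)$, and suppose that $\liminf\tau_N^2/N>0$. Then $(T_N-\mu_N)/\tau_N$ converges in law to $\mathcal N(0,1)$. If $\theta<1/3$, then also $\delta_\infty(T_N)=O(N^{-1/2})$.*

**Proof.** Theorem 4.1 gives $|ET_N-\mu_N|+|\sigma_N-\tau_N|\le CN^\theta$. Apply Theorem 4.2. □

**Part C: Sharpness of the thresholds.**

**Theorem 4.3.** *Let $\gamma\in[0,1]$, $0<\theta\le1/2$, $J(t)=\int_{1/2}^ts^{-\gamma-\theta}ds$ and $c_i\equiv1$. There is an array of continuous df's on $\mathbb R^2$, satisfying (1.3) with $M=9$, for which $\sigma_N^2\asymp N$ and, for some $c>0$ and all large $N$,*

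$$\delta_\infty(T_N)\ge c\max(N^{-1/2},N^{3\theta-3/2}). \tag{4.7}$$

**Proof.** For $k=1,2,3$, let $I_k$ be the open segment from $(k-1,2k-2)$ to $(k,2k-1)$, and $D_k$ the open segment from $(6-k,2k)$ to $(7-k,2k-1)$. The union of the $I_k$ is totally ordered. A point of $D_k$ lies above $I_1\cup\dots\cup I_k$ and is comparable with no other point of the six segments.

Put $n=\lfloor N/4\rfloor$ and $b=\lceil n^{1-\gamma}\rceil$. Distribute the observations as follows, uniformly within each segment:

- one lies on $I_1$ with probability $1/3$, and otherwise on $I_2$;
- $n-1$ lie on $I_2$, and $b$ lie on $D_1$;
- $n$ choose between $D_2$ and $D_3$ with equal probabilities;
- the remaining $N-2n-b\ge n$ lie on $I_3$.

The segments $I_k$ together contribute at most $t$ to $K_N(t)$. The segment $D_1$ has mass at most $2N^{-\gamma}$, and $\bar F_N=1/(3N)$ on it. The set $D_2\cup D_3$ has mass $n/N$, and $\bar F_N\ge n/N$ on it. Hence $K_N(t)\le9t^\gamma$.

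The ranks on $I_1\cup I_2\cup I_3$ are always $1,\dots,N-n-b$. Therefore

$$T_N=\text{const}+u_NA+w_NB,$$

where $A$ is Bernoulli $(1/3)$, $B$ is an independent binomial $(n,1/2)$ variable, and

$$u_N=b\{a(2)-a(1)\}\asymp N^\theta,\qquad w_N=a(N-n-b+1)-a(n+1)\asymp1.$$

So $\sigma_N^2\asymp N$, and $T_N$ has an atom of mass at least $cN^{-1/2}$. This proves (4.7) for $\theta\le1/3$.

For $\theta>1/3$ put $x=2u_N/(3w_Nn^{1/2})\asymp N^{\theta-1/2}$. The classical Berry–Esseen theorem for $B$ gives

$$P(T_N\le ET_N)-\tfrac12=\tfrac13\Phi(-2x)+\tfrac23\Phi(x)-\tfrac12+O(N^{-1/2})=\tfrac23\int_0^x\{\Phi'(s)-\Phi'(2s)\}\,ds+O(N^{-1/2}).$$

As $x$ is bounded, the integral is at least $cx^3$, which dominates $N^{-1/2}$. □

Thus, when $\sigma_N^2\asymp N$, the bound (4.6) has the best possible order for $\theta<1/3$. For $1/3\le\theta<1/2$ it is best possible up to the logarithmic factor.

**Remark 4.1.** *Applications.* Suppose that $|J^{(i)}(t)|\le M(t(1-t))^{-\alpha-i}$ for $i=0,1,2$, with $\alpha>0$, and that $K_N(t)\le Mt\{\log(e/t)\}^b$ for some $b$. Then (1.3) holds, with a larger $M$, for any $\gamma<1$ and $\theta=\alpha+1-\gamma$. Under its variance condition, Corollary 4.1 gives normality for $\alpha<1/2$ and the rate $N^{-1/2}$ for $\alpha<1/3$. Normal and logarithmic scores are included.

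This bound on $K_N$ holds in fixed dimension if the copula of $\bar F_N$ has a density between two fixed positive constants. It also holds if $d=2$ and $\bar F_N$ is absolutely continuous and positively regression dependent, since then $K_N(t)\le t-t\log t$ by Lemma 2.1 of van Zuijlen (1982). So the rate $N^{-1/2}$ holds throughout the range $\alpha<1/4$ considered there, for scores with two derivatives as above. His more general statistics with a factor $\psi_N(\bar F_N)$ are covered when $\psi_N$ is uniformly bounded. Unbounded weights are not treated here.

Theorem 3.1 also applies on scales other than $N^{1/2}$. Let the $X_i$ be uniform on $[0,1]^d$, with $d\ge2$ fixed, and take $c_i\equiv1$ and $a(r)=1\{r=1\}$. Then $T_N$ is the number of minimal sample points, and we may use $g(s)=s^{-3}$ and $G(s)=s^{-2}$. With $s=Ny_1\cdots y_d$, the substitution $x_l=y_le^{u_l}$ in (3.3) gives

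$$\Lambda(y)\le(1+s)^{-2}+\int_s^\infty\frac{\{\log(t/s)\}^{d-1}}{(d-1)!\,(1+t)^3}\,dt\le C_d\frac{\{1+\log_+(1/s)\}^{d-1}}{(1+s)^2}.$$

Under $N\bar F_N$ the variable $s$ has density $\{\log(N/s)\}^{d-1}/(d-1)!$ on $(0,N)$. Hence $N\int\Lambda^3d\bar F_N=O((\log N)^{d-1})$. Bai, Chao, Hwang and Liang (1998) proved that $\sigma_N^2\asymp(\log N)^{d-1}$. It follows that $\delta_1(T_N)=O((\log N)^{-(d-1)/2})$, the best possible order for an integer-valued variable with this variance. For a Poisson number of points this rate is due to Bhattacharjee and Molchanov (2022).
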